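\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\DeclareMathOperator{\hsic}{HSIC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Necessary and sufficient conditions for consistency of permutation tests for HSIC and dHSIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
HSIC and its $d$-variable extension dHSIC are kernel measures of dependence, usually calibrated by permutation. Rindt, Sejdinovic and Steinsaltz proved that the resulting test is consistent when the kernels and the alternative are fixed. This work lets both vary with the sample size and gives conditions for consistency that are necessary as well as sufficient. First, we characterise the sequences of kernels for which the test is consistent against every dependent law. For Gaussian kernels with bandwidth $h_n$ in total dimension $s$, this happens if and only if $nh_n^s\to\infty$ and $h_n=o(\sqrt{\log n})$. Second, for the usual radial kernels and a wide range of bandwidths, we determine which individual sequences of alternatives are detected, without assuming densities or moments. The HSIC test is consistent if and only if $n$ times the normalised HSIC diverges. For three or more variables an explicit correction enters the criterion, and it can drive the power to zero.
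\end{abstract}

\section{Introduction}

The Hilbert--Schmidt Independence Criterion (HSIC) gives a nonparametric test of independence between two random variables \cite{gretton}. It was extended to joint independence of $d$ variables, under the name dHSIC, in \cite{pfister}, where consistency of the permutation test was left open. Rindt, Sejdinovic and Steinsaltz \cite{rindt} settled that question: with fixed $c_0$-universal kernels, the power tends to one against every fixed dependent law.

Kernels are rarely fixed. Minimax theory asks for a bandwidth that shrinks with the sample size, and practitioners choose the bandwidth from the data. Later work, reviewed in Section~\ref{sec:work}, gives sufficient conditions for power and shows that they are sharp in the worst case over a class. This leaves two questions. Which sequences of kernels preserve the conclusion of \cite{rindt}? And for given kernels, which sequences of alternatives does the test detect?

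Theorem~\ref{thm:all} answers the first question. It covers every sequence of bounded, non-constant kernels when $d=2$, and needs only a mild normalisation when $d\ge3$. The main theorem of \cite{rindt} is the case of a constant sequence. Theorem~\ref{thm:given} answers the second question for Gaussian, Mat\'ern and similar kernels. For $d=2$ the test is consistent if and only if
\begin{equation}\label{eq:cka}
\frac{n\hsic(X^1,X^2)}{\sqrt{\hsic(X^1,X^1)\hsic(X^2,X^2)}}\longrightarrow\infty .
\end{equation}
The laws may be discrete, singular or heavy-tailed, and may change with $n$. We ask only that the bandwidths be at most of the order of the median distance, and that the off-diagonal entries of the joint Gram matrix have a diverging expected sum under independence. For $d\ge3$ the criterion has an additional term and two further restrictions, stated in Assumption~\ref{as:two}.

Section~\ref{sec:band} turns these theorems into exact ranges of admissible bandwidths and treats bandwidths chosen from the data.

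\section{Background}

\subsection{Kernels and mean embeddings}

\begin{setting}\label{set:one}
Fix $d\ge2$. For $j=1,\dots,d$, let $\mathcal X^j$ be a measurable space with measurable singletons. Let $k^j=k_n^j$ be a measurable positive definite kernel on $\mathcal X^j$, with $k^j(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS). Put $\phi^j(x)=k^j(x,\cdot)$, $k=\bigotimes_jk^j$ and $\phi(x)=\bigotimes_j\phi^j(x^j)$. The data $D=(X_1,\dots,X_n)$ are i.i.d.\ with law $P$ on $\prod_j\mathcal X^j$. The marginals of $P$ are $P^j$, their product is $P_0$, and $P$ is called dependent if $P\ne P_0$.
\end{setting}

Rescaling a kernel does not change the test, so the bound $1$ is only a normalisation of bounded kernels. The mean embeddings of $P$, $P^j$ and $P_0$ are
\[
\mu=\int\phi\,dP,\qquad \mu^j=\int\phi^j\,dP^j,\qquad \nu=\bigotimes_j\mu^j .
\]
We usually suppress the index $n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

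\subsection{dHSIC and HSIC}

The population dHSIC and its estimator \cite{pfister} are
\[
\theta=\theta_n(P)=\|\mu-\nu\|^2,\qquad
T(D)=\Big\|\frac1n\sum_i\phi(X_i)-\bigotimes_j\frac1n\sum_i\phi^j(X_i^j)\Big\|^2 .
\]
For $d=2$ we have $\theta=\hsic(X^1,X^2)$. In particular $\hsic(X^j,X^j)=\|\Sigma^j\|_\HS^2$, where $\Sigma^j$ is the covariance operator of $\phi^j(X^j)$.

Put $\xi^j=\phi^j-\mu^j$ and $e^j=n^{-1}\sum_i\xi^j(X_i^j)$. For $A\subseteq\{1,\dots,d\}$, let $\xi_A(x)$ be the tensor product whose $j$th factor is $\xi^j(x^j)$ if $j\in A$ and $\mu^j$ otherwise. Define $e_A$ likewise, with $e^j$ in place of $\xi^j(x^j)$.

\section{The permutation tests}

\subsection{Notation}

Let $\psi=(\psi^1,\dots,\psi^d)$ consist of independent uniform permutations of $\{1,\dots,n\}$, independent of $D$. The permuted dataset $\psi D$ has rows
\[
Z_i=\big(X^1_{\psi^1(i)},\dots,X^d_{\psi^d(i)}\big),
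\]
and we call $\psi^1(i),\dots,\psi^d(i)$ the indices of row $i$. In \cite{rindt} the first column is not permuted. This makes no difference, because $T$ ignores the order of the rows.

The test that enumerates all permutations, and the test that samples $B$ independent copies $\psi_1,\dots,\psi_B$ of $\psi$, have $p$-values
\[
p_D=\Pp\big(T(\psi D)\ge T(D)\mid D\big),\qquad
\hat p=\frac{1+\#\{b:T(\psi_bD)\ge T(D)\}}{B+1}.
\]
Each rejects when its $p$-value is at most $\alpha$. Each has type 1 error rate at most $\alpha$, whatever the statistic \cite{rindt}.

\subsection{Consistency}

\begin{definition}[Consistency]
The permutation test is consistent against $P$, or against a sequence $P_n$, if $\E p_D=\Pp(T(\psi D)\ge T(D))\to0$.
\end{definition}

This says that the enumerating test has power tending to one at every level. Moreover, for fixed $\alpha\in(0,1)$ and $B\ge1/\alpha-1$,
\[
(\E p_D)^B\le\E\, p_D^B\le\Pp(\hat p>\alpha)\le B\,\E p_D .
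\]
So it is also equivalent to the power of the sampled test tending to one, for any single such choice of $\alpha$ and $B$.

\subsection{Switching within pairs of rows}\label{sec:switch}

To disprove consistency we need lower bounds on the upper tail of $T(\psi D)$. Group the rows into pairs $(2i-1,2i)$ for $i\le n/2$. Take independent uniform signs $\epsilon_i$, and exchange $\psi^1(2i-1)$ with $\psi^1(2i)$ whenever $\epsilon_i=-1$. The new vector of permutations is again uniform. The resulting statistic $T^*$ therefore satisfies $\E p_D=\Pp(T^*\ge T(D))$. The sum of the two features in pair $i$ equals a term free of the signs plus $\epsilon_iu_i$, where
\[
u_i=\tfrac12\big(\phi^1(Z^1_{2i-1})-\phi^1(Z^1_{2i})\big)\otimes
\Big(\bigotimes_{j\ge2}\phi^j(Z^j_{2i-1})-\bigotimes_{j\ge2}\phi^j(Z^j_{2i})\Big).
\]

The expected number of pairs whose $2d$ indices are not all distinct is bounded. Each pair shares an index with at most $2d(d-1)$ other pairs. Hence, with probability tending to one, a greedy choice based on $\psi$ gives a set $I$ of $\lfloor n/(5d^2)\rfloor$ pairs in which no index occurs twice. Otherwise put $I=\emptyset$. Given $\psi$, the rows in these pairs are i.i.d.\ with law $P_0$.

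Let $\mathcal F$ be generated by $D$, $\psi$ and the signs outside $I$. Then
\begin{equation}\label{eq:switch}
n^2T^*=\Big\|w+\sum_{i\in I}\epsilon_iu_i\Big\|^2
\end{equation}
for an $\mathcal F$-measurable vector $w$. We will combine this with the fact that, for a symmetric random vector $Y$ and a fixed vector $w$,
\begin{equation}\label{eq:sym}
\Pp\big(\|w+Y\|^2\ge\|w\|^2+t\big)\ge\Pp\big(\|Y\|^2\ge t,\ \langle w,Y\rangle\ge0\big)\ge\tfrac12\Pp\big(\|Y\|^2\ge t\big).
\end{equation}

\section{Relevant work on consistency with varying kernels and alternatives}\label{sec:work}

The proof in \cite{rindt} follows Hoeffding \cite{hoeffding}: $T(D)$ has a positive limit, while $T(\psi D)$ tends to zero. Quantitative versions are due to Kim and Schrab \cite{kimschrab} for HSIC and to Liu, Chen, Zhang and Xu \cite{liu} for dHSIC. They obtain uniform power once $\theta$ exceeds a multiple of $1/n$, together with minimax lower bounds. These are the results closest to Theorem~\ref{thm:all}. A minimax bound uses a different alternative for each $n$, so it does not say whether any fixed alternative is missed. Indeed, we will see that $n\theta\to\infty$ is not necessary in general, even for consistency against all laws.

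Shrinking bandwidths have been studied under assumptions on the joint density. Gretton and Gy\"orfi \cite{gyorfi} treat square-integrable densities. Minimax rates over smoothness classes appear in \cite{albert,liyuan} and, for permutation tests based on $U$-statistics, in \cite{berrett,kbw}. Sufficient conditions for general sequences of kernels and laws are given for a sample-splitting test in \cite{shekhar}. The normalised HSIC in \eqref{eq:cka} is the centred kernel alignment of \cite{cortes}. Its analogue, the squared distance correlation, is known to govern power in high dimensions, under moment conditions \cite{gao} or for Gaussian data \cite{han}. These are the results closest to Theorem~\ref{thm:given}. They rest on a normal limit, which need not hold in our setting. We do not know of earlier necessary and sufficient conditions of the generality obtained here.

Several of our tools are borrowed. Introducing independent signs into a random permutation goes back at least to \cite{dumbgen}, and is used for upper tail bounds in \cite{kbw}. Building one law that defeats a procedure along a sparse sequence of sample sizes is familiar from slow-rate theorems \cite{devroye}. Perturbations whose Fourier transform avoids a given set appear in \cite{sgfsl}. The uniform bound in Section~\ref{sec:data} follows the argument of \cite{sriper}.

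\section{Consistency against all alternatives}\label{sec:all}

In this section the spaces are fixed and the kernels depend on $n$.

\begin{assumption}\label{as:one}
There are points $z^j\in\mathcal X^j$ and $c_0>0$ such that, for all $n$ and $j$,
\[
\|\phi_n^j(z^j)\|\ge c_0\quad\text{and}\quad\sup_y\rho_n^j(y)>c_0,\qquad\text{where }\rho_n^j(y)=\|\phi_n^j(y)-\phi_n^j(z^j)\|.
\]
\end{assumption}

This holds for fixed $c_0$-universal kernels on spaces with at least two points. It also holds for every sequence of translation-invariant kernels on Euclidean spaces that equal $1$ on the diagonal and vanish at infinity. When $d=2$ it is no restriction on bounded non-constant kernels: replacing $\phi^j$ by $2^{-1/2}\big(1,(\phi^j-\phi^j(z^j))/\sup\rho^j\big)$ only multiplies $T$ by a constant.

Along a subsequence, say that coordinate $j$ \emph{separates} if $\liminf\rho_n^j(y)>0$ for some $y$, and that it \emph{collapses} if $\rho_n^j(y)\to0$ for every $y$. Every subsequence has a further subsequence along which each coordinate does one or the other. Define
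\[
v_j=\E\|\xi^j(X^j)\|^2,\qquad V=V_n(P)=\max_{j<l}v_jv_l,\qquad W=W_n(P)=\max_{j<l}\E\|\xi^j(X^j)\|^2\|\xi^l(X^l)\|^2 .
\]
Then $V\le1$. Since $\|\xi^j\|\le2$, we also have $W\le4\max_{j<l}\min(v_j,v_l)\le4\sqrt V$.

We first bound the observed and the permuted statistic in terms of these quantities.

\begin{lemma}[First moment bounds]\label{lem:first}
With $C$ depending only on $d$,
\[
\E\big|\sqrt{T(D)}-\sqrt\theta\big|\le C\sqrt{(V+W)/n},\qquad \E\sqrt{T(\psi D)}\le CV^{1/4}/\sqrt n .
\]
\end{lemma}

\begin{proof}
Substitute $\phi^j=\mu^j+\xi^j$ in the definition of $T$. The terms with $|A|\le1$ cancel, so
\[
\sqrt{T(\psi D)}=\Big\|\sum_{|A|\ge2}\Big(\frac1n\sum_i\xi_A(Z_i)-e_A\Big)\Big\|,
\]
and the same holds for $T(D)$ with $X_i$ in place of $Z_i$. For distinct $j,l\in A$ we have $\E\|e_A\|\le C\,\E\|e^j\|\|e^l\|\le C\sqrt V/n$. The i.i.d.\ vectors $\sum_{|A|\ge2}\xi_A(X_i)$ have mean $\mu-\nu$ and second moment at most $CW$. This gives the first bound.

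Now condition on $\psi$. Each row has marginals $P^j$, so $\E\|\xi_A(Z_i)\|^2\le C\sqrt V$. A row with $d$ distinct indices has $\E\xi_A(Z_i)=0$, and each row is independent of all but at most $d^2$ rows. These rows therefore contribute a sum with second moment at most $Cn\sqrt V$. The expected number of other rows is at most $\binom d2$. This gives the second bound.
\end{proof}

The counterexamples come from changing the marginals of a law while keeping its dependence. Given a dependent $P$ and laws $M^j$ on $\mathcal X^j$, put
\begin{equation}\label{eq:mask}
Q^j=\tfrac12(P^j+M^j),\qquad Q=\bigotimes_jQ^j+2^{-d}(P-P_0).
\end{equation}
As $\bigotimes_jQ^j\ge2^{-d}P_0$, this is a dependent law with marginals $Q^j$, and $\theta_n(Q)=4^{-d}\theta_n(P)$.

\begin{theorem}[Consistency against all alternatives]\label{thm:all}
Under Assumption~\ref{as:one} the following are equivalent.
\begin{enumerate}
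\item[(a)] The permutation test is consistent against every dependent $P$.
\item[(b)] For every dependent $P$, $n\theta_n(P)/V_n(P)\to\infty$, where $0/0=0$.
\item[(c)] For every dependent $P$, $\liminf n\theta_n(P)>0$, and $n\theta_n(P)\to\infty$ along every subsequence on which at least two coordinates separate.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(c) implies (b).} It suffices to consider subsequences on which each coordinate separates or collapses. If two coordinates separate, then $n\theta\to\infty$ and $V\le1$. Otherwise $V\to0$, because a collapsing coordinate has $v_j\le\int(\rho_n^j)^2dP^j\to0$ by dominated convergence.

\emph{(b) implies (a).} Let $P$ be dependent. We claim that $\liminf n\theta_n(P)>0$. If not, choose $n_1<n_2<\cdots$ with $n_m\theta_{n_m}(P)\le8^{-m}$, and points $y_m^j$ with $\rho^j_{n_m}(y_m^j)\ge c_0$. Define $Q$ by \eqref{eq:mask} with
\begin{equation}\label{eq:atoms}
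M^j=\tfrac12\delta_{z^j}+\sum_{m\ge1}2^{-m-1}\delta_{y_m^j}.
\end{equation}
At $n=n_m$ we have $v_j(Q)\ge Q^j\{z^j\}Q^j\{y_m^j\}c_0^2\ge c2^{-m}$. Hence $n\theta_n(Q)/V_n(Q)\le C2^{-m}$, which contradicts (b) for $Q$.

It follows that $n\theta/\sqrt V=\sqrt{n\theta}\sqrt{n\theta/V}\to\infty$. Since $V+W\le5\sqrt V$, Lemma~\ref{lem:first} gives $T(D)/\theta\to1$ and $T(\psi D)/\theta\to0$ in probability.

\emph{(a) implies (c).} Suppose that (c) fails for $P$. Then there is a subsequence on which each coordinate separates or collapses, and either
\begin{enumerate}
\item[(i)] at least two coordinates separate and $n\theta_n(P)$ is bounded, or
\item[(ii)] at most one coordinate separates and $n\theta_n(P)\to0$.
\end{enumerate}
Relabel so that the separating coordinates come first. Let $\pi_m^j=1$ if $j$ separates and $\pi_m^j=2^{-m}$ if $j$ collapses. Put $\pi_m=\pi_m^1\pi_m^2=\max_{j<l}\pi_m^j\pi_m^l$.

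For a separating $j$, let all $y_m^j$ equal one point $y^j$ with $\rho_n^j(y^j)\ge c$, discarding finitely many $n$. The remaining choices are recursive. Take $n_m>n_{m-1}$ in the subsequence so large that $n_m\ge8^m$, that $n_m\theta_{n_m}(P)\le C\pi_m$, and that for each collapsing $j$
\[
\int(\rho^j_{n_m})^2dP^j\le4^{-m},\qquad\rho^j_{n_m}(y_l^j)\le2^{-m}\quad(l<m).
\]
Then, for each collapsing $j$, take $y_m^j$ with $\rho^j_{n_m}(y_m^j)\ge c_0$. Define $Q$ by \eqref{eq:mask} and \eqref{eq:atoms}, so that $Q^j\{z^j\}\ge1/4$ and $Q^j\{y_m^j\}\ge\pi_m^j/4$. From now on $n=n_m$, the data have law $Q$, and $\xi^j$ is centred under $Q^j$.

We bound the observed statistic first. For a collapsing $j$, the atoms of index at least $m$ in \eqref{eq:atoms} have total weight $2^{-m}$, so $\int\rho_n^jdQ^j\le C2^{-m}$. Using $\rho_n^j\le2$ and $\|\xi^j\|\le\rho_n^j+\int\rho_n^jdQ^j$, we obtain
\[
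v_j(Q)\le C2^{-m},\qquad\int\|\xi^j\|^2dP^j\le C4^{-m}.
\]
Thus $V_n(Q)\le C\pi_m$. Also $W_n(Q)\le C\pi_m$. In case (i) this is trivial, as $\pi_m=1$. In case (ii) every pair of coordinates contains a collapsing one, so $Q\le\bigotimes_jQ^j+P$ gives $W_n(Q)\le V_n(Q)+C4^{-m}$. By Lemma~\ref{lem:first}, there is a constant $C_1$ with
\begin{equation}\label{eq:obs}
\Pp\big(nT(D)\le C_1\pi_m\big)\ge\tfrac12\qquad\text{for all }m.
\end{equation}

We now bound the permuted statistic from below. Let $J\subseteq I$ be the set of pairs whose two rows are, in order, $(z^1,\dots,z^d)$ and $(y_m^1,y_m^2,z^3,\dots,z^d)$. Given $\psi$ with $I\neq\emptyset$, the count $|J|$ is binomial with mean at least $cn\pi_m$, which diverges. So $|J|\ge cn\pi_m$ with probability tending to one. All $u_i$ with $i\in J$ equal one vector $u$, and
\[
\|u\|=\tfrac12\rho_n^1(y_m^1)\rho_n^2(y_m^2)\prod_{j\ge3}\|\phi^j(z^j)\|\ge c .
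\]
Condition also on the signs in $I\setminus J$ and apply \eqref{eq:switch} and \eqref{eq:sym}. For every $t$,
\[
\Pp\big(n^2T^*\ge t|J|\|u\|^2\mid\mathcal F\big)\ge\tfrac12\Pp\Big(\Big(\sum_{i\in J}\epsilon_i\Big)^2\ge t|J|\Bigm|\mathcal F\Big).
\]
By the central limit theorem, the right side has a positive limit as $|J|\to\infty$. The event in \eqref{eq:obs} belongs to $\mathcal F$. Taking $t$ large, we conclude that $\liminf_m\Pp(T^*>T(D))>0$. The test is therefore not consistent against $Q$.
\end{proof}

For fixed $c_0$-universal kernels, $\theta(P)$ is a positive constant for each dependent $P$ \cite{szabo}. Then (c) holds and we recover the theorem of \cite{rindt}. Note that the equivalence is between statements about all $P$. A particular law can be detected although the ratio in (b) tends to zero, as Theorem~\ref{thm:lq} will show.

\section{Consistency against a given sequence of alternatives}\label{sec:given}

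Now the law $P=P_n$, the kernels and the spaces may all depend on $n$. Define
\[
a_j=\|\mu^j\|^2=\iint k^j\,dP^jdP^j,\qquad a=\prod_ja_j,\qquad\nu_l(x)=\prod_{j\ne l}\mu^j(x^j),
\]
\[
\Gamma=\sum_{l=1}^d\int\nu_l\,d(P-P_0),\qquad\Delta=n\theta-2\Gamma .
\]
When $d=2$, each $\nu_l$ depends on a single coordinate, so $\Gamma=0$ and $\Delta=n\theta$.

\begin{assumption}\label{as:two}
The kernels satisfy $0\le k^j\le1$ and $k^j(x,x)=1$, and for some $c>0$:
\begin{enumerate}
\item[(i)] $\hsic(X^j,X^j)\ge c\,a_j$ for all $j$;
\item[(ii)] $n^2a\to\infty$;
\item[(iii)] if $d\ge3$, then $na_j\ge c$ for all $j$, and $|\Delta|\ge c\,n\theta$.
\end{enumerate}
\end{assumption}

The last inequality excludes asymptotic cancellation between $n\theta$ and $2\Gamma$. The next lemma shows that for radial kernels (i) holds for all laws, as long as $a_j$ stays away from $1$. This is the case when the bandwidth is at most a constant times the median distance between two independent copies of $X^j$.

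\begin{lemma}[Radial kernels]\label{lem:radial}
Let $k^j(x,y)=K(|x-y|/h)$ on $\mathbb R^{s_j}$, where $K$ is positive, continuous and decreasing, $K(0)=1$, and $K(|\cdot|)$ is integrable. If $a_j\le1-\eta$ with $\eta>0$, then $\hsic(X^j,X^j)\ge c\,a_j$, where $c$ depends only on $K$, $s_j$ and $\eta$.
\end{lemma}

\begin{proof}
Rescale so that $h=1$. Let $S$ be the sum of the squared $P^j$-masses of the unit lattice cubes. Bounding $k^j$ by its supremum on each pair of cubes, and using integrability, gives $a_j\le CS$. Hence $\iint(k^j)^2dP^jdP^j\ge K(\sqrt{s_j})^2S\ge c_1a_j$. This integral equals $\|\Sigma^j+\mu^j\otimes\mu^j\|_\HS^2$, so $\|\Sigma^j\|_\HS\ge\sqrt{c_1a_j}-a_j$. That suffices if $a_j\le c_1/4$.

Otherwise some cube has mass at least $S\ge c$. Subdividing it, we find a point $x_0$ and a set of mass at least $c(\eta)$ on which $k^j(x_0,\cdot)\ge1-\eta/4$. But $\E k^j(x_0,X^j)\le\sqrt{a_j}\le1-\eta/2$. Therefore $\|\Sigma^j\|_\HS\ge\Var k^j(x_0,X^j)\ge c(\eta)\eta^2/16$.
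\end{proof}

Assumption~\ref{as:two} is in force for the rest of this section. Put $\tau=\sqrt a+\sqrt\theta$. Then
\begin{equation}\label{eq:basic}
0\le\mu^j(x^j)\le\sqrt{a_j}\le1,\qquad\|\mu\|\le\tau,\qquad\int\nu\,dP=\langle\mu,\nu\rangle\le\tau^2 .
\end{equation}
Since $k^2\le k$, the second moment operator of $\phi(X)$ has Hilbert--Schmidt norm at most $\|\mu\|$. Applying this to $P$ and to $P_0$ gives, for $g$ in the RKHS of $k$,
\begin{equation}\label{eq:op}
\int g^2dP\le\tau\|g\|^2,\qquad\int g^2dP_0\le\tau\|g\|^2 .
\end{equation}
In the same way $\hsic(X^j,X^j)\le a_j$.

Let $\kappa=0$ if $d=2$ and $\kappa=1$ if $d\ge3$. By (iii), $\kappa/n\le Ca_j$ and $\kappa/n\le C\sqrt{a_j/n}$. For a dataset with rows $Z_i$, put
\[
r_i^j=\frac1n\Big(\kappa+\sum_{i'\ne i}k^j(Z_i^j,Z_{i'}^j)\Big),\qquad
U=\frac1{n^2}\sum_{i\ne i'}k(Z_i,Z_{i'}),\qquad L=\frac1n\sum_i\prod_jr_i^j .
\]
Expanding the square shows that $T-(U-2L)$ is unchanged by permuting within columns. We may take $\kappa=0$ for $d=2$ because the terms of $L$ that contain $\kappa$ then involve at most one column. Finally, write
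\[
\bar T=\E\big(T(\psi D)\mid D\big),\qquad\hat a_j=\frac1{n(n-1)}\sum_{i\ne i'}k^j(X_i^j,X_{i'}^j).
\]

We need three facts: the position of $T(D)$ relative to $\bar T$, the spread of the permutation distribution, and a lower bound on its upper tail.

\begin{lemma}[The observed statistic]\label{lem:obs}
$n\big(T(D)-\bar T\big)=\Delta+O_P\big(\tau+\sqrt{n\theta\tau}\big)$.
\end{lemma}

\begin{proof}
Here $U$ and $L$ are computed on $D$. As the columns are permuted independently,
\begin{equation}\label{eq:gap}
T(D)-\bar T=U-2L-\frac{n-1}n\prod_j\hat a_j+2\prod_j\Big(\frac\kappa n+\frac{n-1}n\hat a_j\Big).
\end{equation}
Let $e=n^{-1}\sum_i\phi(X_i)-\mu$ and $f=\sum_le_{\{l\}}$. The Hoeffding decomposition, with $k^2\le k$ and $(k^j)^2\le k^j$, gives
\begin{equation}\label{eq:U}
U=\|\mu\|^2+2\langle\mu,e\rangle+O_P(\tau/n),\qquad
\hat a_j=a_j+2\langle\mu^j,e^j\rangle+O_P(\sqrt{a_j}/n).
\end{equation}
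In both products in \eqref{eq:gap}, the $j$th factor is thus $a_j+O_P(\sqrt{a_j/n})$. On multiplying out, each term with two or more errors is $O_P(\sqrt a/n)$. The last two terms of \eqref{eq:gap} therefore add up to
\begin{equation}\label{eq:prod}
a+2\langle\nu,f\rangle+\frac{2\kappa}n\sum_l\int\nu_l\,dP_0+O_P(\sqrt a/n).
\end{equation}

To expand $L$, write $r_i^j=\mu^j(X_i^j)+\delta_i^j$, where
\[
\delta_i^j=\frac{\kappa-\mu^j(X_i^j)}n+\frac1n\sum_{i'\ne i}\big(k^j(X_i^j,X_{i'}^j)-\mu^j(X_i^j)\big).
\]
Then $L=\sum_AL_A$ with $L_A=n^{-1}\sum_i\prod_{j\in A}\delta_i^j\prod_{j\notin A}\mu^j(X_i^j)$. Clearly $L_\emptyset=\langle\nu,\mu+e\rangle$. For a singleton,
\[
L_{\{l\}}=\frac\kappa{n^2}\sum_i\nu_l(X_i)-\frac1{n^2}\sum_i\nu(X_i)+\frac1{n^2}\sum_{i\ne i'}H(X_i,X_{i'}),
\]
where $H(x,y)=(k^l(x^l,y^l)-\mu^l(x^l))\nu_l(x)$. Since $0\le\nu_l\le\sqrt{a/a_l}$, the first term differs from its mean by $O_P(\kappa n^{-1}\sqrt{a/(na_l)})=O_P(\sqrt a/n)$. The second is at most $\sqrt a/n$ in absolute value. In the third, $H$ has mean zero in $y$, has mean $\langle\mu,\xi_{\{l\}}(y)\rangle$ in $x$, and has second moment at most $\int\nu\,dP\le\tau^2$. Another Hoeffding decomposition gives
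\begin{equation}\label{eq:single}
L_{\{l\}}=\frac\kappa n\int\nu_l\,dP+\langle\mu,e_{\{l\}}\rangle+O_P(\tau/n).
\end{equation}

Let $|A|\ge2$. Given $X_i=x$, the terms of the sum in $\delta_i^j$ are independent, centred, bounded by $1$, and have variance at most $\mu^j(x^j)$. The conditional $L^d$ norm of $\delta_i^j$ is therefore at most $C(\sqrt{\mu^j(x^j)/n}+\kappa/n)$. This is a variance computation if $d=2$, and follows from Bernstein's inequality if $d\ge3$. By H\"older's inequality,
\[
\E|L_A|\le Cn^{-|A|/2}\sum_{A'\subseteq A}\ \prod_{j\in A\setminus A'}\kappa\sqrt{a_j}\ \int\prod_{j\in A'}\sqrt{\mu^j}\prod_{j\notin A}\mu^j\,dP .
\]
The summand with $A'=A$ is at most $\int\sqrt\nu\,dP\le\tau$. The other summands occur only if $d\ge3$. In these, use $\mu^j\le\sqrt{a_j}$ for $j\notin A$. Use $\sqrt{\mu^j}\le1\le C\sqrt{na_j}$ for all but one $j\in A'$, that is, for at most $|A|-2$ indices. For the remaining index, if there is one, use $\int\sqrt{\mu^j}dP\le\sqrt{a_j}$. Each such summand is then at most $Cn^{(|A|-2)/2}\sqrt a$. Hence $L_A=O_P(\tau/n)$.

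Substituting this and \eqref{eq:U}--\eqref{eq:single} into \eqref{eq:gap}, and noting that $\kappa\Gamma=\Gamma$, we get
\[
T(D)-\bar T=\theta-2\Gamma/n+2\langle g,e-f\rangle+O_P(\tau/n),\qquad g=\mu-\nu .
\]
By \eqref{eq:op}, $\E\langle g,e\rangle^2\le\theta\tau/n$. The variable $\langle g,e_{\{l\}}\rangle$ is a centred average of the function obtained by integrating $g$ against all marginals but the $l$th. By Jensen's inequality and \eqref{eq:op}, its second moment is also at most $\theta\tau/n$.
\end{proof}

The next proof uses the Poincar\'e inequality for a function $F$ of $d$ independent uniform permutations of $n$ symbols:
\begin{equation}\label{eq:poincare}
\Var F\le\frac1{2n}\sum_{j=1}^d\sum_{i<i'}\E\big(F-F^{j,i,i'}\big)^2,
\end{equation}
where $F^{j,i,i'}$ is the value after exchanging $\psi^j(i)$ and $\psi^j(i')$. For one permutation this is the spectral gap of random transpositions \cite{diaconis}. The Efron--Stein inequality extends it to $d$ permutations.

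\begin{lemma}[Spread of the permutation distribution]\label{lem:var}
$\Var\big(T(\psi D)\mid D\big)=O_P(a/n^2)$.
\end{lemma}

\begin{proof}
Let $b_j=\hat a_j+\kappa/n$ and $b=\prod_jb_j$. Each $b_j$ is $O_P(a_j)$, so $b=O_P(a)$. Work conditionally on $D$, with $n\ge4$ and $F=n^2(U-2L)$ computed on $\psi D$. It suffices to show that $\Var F\le Cn^2b$.

An exchange between rows $1$ and $2$ leaves $k(Z_1,Z_2)$ unchanged. It affects $F$ only through $2F_1+2F_2$, where
\[
F_i=\sum_{i'\ge3}k(Z_i,Z_{i'})-n\prod_jr_i^j .
\]
Both $F_1$ and $F_2$, before and after the exchange, have the same law. By symmetry of the rows, \eqref{eq:poincare} gives $\Var F\le Cn\,\E F_1^2$.

Condition on the indices of rows $1$ and $2$, and apply \eqref{eq:poincare} to the other $n-2$ rows. An exchange now alters only two terms of $F_1$. The conditional variance of $F_1$ therefore has mean at most $Cn\,\E k(Z_1,Z_3)^2\le Cnb$. The conditional mean of $F_1$ is
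\[
(n-2)\prod_j\tilde r^j-n\prod_jr_1^j,\qquad\text{where }\tilde r^j=\frac1{n-2}\sum_{i\ge3}k^j(Z_1^j,Z_i^j).
\]
The pairs $(\tilde r^j,r_1^j)$ are independent over $j$. Both entries lie in $[0,1]$ and have mean at most $b_j$, so their second moments are at most $b_j$. Also $n(r_1^j-\tilde r^j)=\kappa+k^j(Z_1^j,Z_2^j)-2\tilde r^j$ has second moment at most $C(\kappa+\hat a_j)\le Cnb_j$. Replacing one factor at a time shows that the conditional mean has second moment at most $Cnb$. Thus $\E F_1^2\le Cnb$.
\end{proof}

For the tail we use the invariance principle \cite[Theorem 2.1]{moo} in the following form. Let $G\neq0$ be a symmetric matrix with zero diagonal and $\max_i\sum_{i'}G_{ii'}^2\le\delta\|G\|_\HS^2$. Let $\epsilon$ have independent uniform signs and let $\zeta$ be standard Gaussian. Then the distribution functions of $\epsilon^\top G\epsilon$ and $\zeta^\top G\zeta$ differ by at most $C\delta^{1/16}$.

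\begin{lemma}[Upper tail of the permutation distribution]\label{lem:tail}
For every $t>0$ there is $\eta>0$ such that, with probability tending to one,
\[
\Pp\big(T^*\ge\E(T^*\mid\mathcal F)+t\sqrt a/n\bigm|\mathcal F\big)\ge\eta .
\]
\end{lemma}

\begin{proof}
Let $G_{ii'}=\langle u_i,u_{i'}\rangle$ for distinct $i,i'\in I$, and $G_{ii}=0$. By \eqref{eq:switch} and \eqref{eq:sym}, the probability in question is at least $\frac12\Pp(\epsilon^\top G\epsilon\ge tn\sqrt a\mid\mathcal F)$. As the kernels are nonnegative, $\|u_i\|\le1$. Hence $|G_{ii'}|\le1$ and every eigenvalue of $G$ is at least $-1$.

Given $\psi$, the vectors $u_i$ with $i\in I$ are i.i.d.; label them $1,2,\dots$. Their second moment operator is $\Sigma^1\otimes\Sigma'$, where
\[
\Sigma'=\bigotimes_{j\ge2}(\Sigma^j+\mu^j\otimes\mu^j)-\bigotimes_{j\ge2}(\mu^j\otimes\mu^j)\succeq\bigotimes_{j\ge2}\Sigma^j .
\]
By (i), $\E G_{12}^2=\|\Sigma^1\otimes\Sigma'\|_\HS^2\ge ca$. Next, $2u_i$ is a signed sum of four features, each taken at a point with law $P_0$. So $4G_{12}^2\le4|G_{12}|$ is bounded by a sum of sixteen values of $k$ at independent points with law $P_0$. With \eqref{eq:basic} this gives
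\[
\E G_{12}^4\le\E G_{12}^2\le4a,\qquad\E(G_{12}^2\mid u_1)\le4\sqrt a,\qquad\E G_{12}^2G_{13}^2\le16a^{3/2}.
\]
Both $\Var\|G\|_\HS^2$ and $\E\sum_i(\sum_{i'}G_{ii'}^2)^2$ are therefore at most $C(n^2a+n^3a^{3/2})$, which is $o((n^2a)^2)$ by (ii). So, for some $\delta_n\to0$, with probability tending to one
\[
\|G\|_\HS\ge cn\sqrt a,\qquad\max_i\sum_{i'}G_{ii'}^2\le\delta_n\|G\|_\HS^2 .
\]

By the invariance principle, it remains to bound $\Pp(\zeta^\top G\zeta>t'\|G\|_\HS)$ from below, uniformly over such $G$, where $t'=t/c$. As $G$ has trace zero, $\zeta^\top G\zeta/\|G\|_\HS$ is distributed as $\sum_i\lambda_i(\zeta_i^2-1)$. Here $\sum_i\lambda_i^2=1$ and $\lambda_i\ge-1/(cn\sqrt a)$. By the Berry--Esseen theorem, its distribution function is within $C\max_i|\lambda_i|$ of that of $N(0,2)$. This gives the bound if $\max_i|\lambda_i|\le\lambda_0$, for a small $\lambda_0$ depending on $t'$.

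Otherwise, for large $n$, some $\lambda_i$ exceeds $\lambda_0$. Its term exceeds $t'+2$ with probability at least $\Pp(\lambda_0(\zeta_1^2-1)>t'+2)>0$. Independently, the other terms sum to more than $-2$ with probability at least $1/2$, by Chebyshev's inequality.
\end{proof}

These three lemmas give the criterion.

\begin{theorem}[Consistency against a given sequence]\label{thm:given}
Under Assumption~\ref{as:two}, the permutation test is consistent against $P_n$ if and only if
\[
\frac{n\theta-2\Gamma}{\sqrt a}\longrightarrow+\infty .
\]
If this ratio tends to $-\infty$, then $p_D\to1$ in probability. For $d=2$ the criterion is equivalent to \eqref{eq:cka}.
\end{theorem}

\begin{proof}
For every $d$ we have $n\theta\le C|\Delta|$. It suffices to consider subsequences along which $|\Delta|/\sqrt a$ diverges or is bounded.

Suppose that it diverges. Then $n|\Delta|\to\infty$ by (ii), so $\theta\le C|\Delta|/n=o(\Delta^2)$. Thus $\tau=o(|\Delta|)$, and the error in Lemma~\ref{lem:obs} is $o_P(|\Delta|)$. By Lemma~\ref{lem:var}, $n(T(\psi D)-\bar T)=O_P(\sqrt a)$. Hence $n(T(D)-T(\psi D))/\Delta\to1$ in probability. So $\E p_D\to0$ if $\Delta/\sqrt a\to+\infty$, and $\E p_D\to1$ if $\Delta/\sqrt a\to-\infty$.

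Suppose that it is bounded. Then $n\theta\le C\sqrt a$, so $\theta=o(a)$ by (ii). Lemma~\ref{lem:obs} gives $T(D)-\bar T=O_P(\sqrt a/n)$. Lemma~\ref{lem:var} and Jensen's inequality give $\E(T^*\mid\mathcal F)-\bar T=O_P(\sqrt a/n)$. For some $t$, the event $T(D)<\E(T^*\mid\mathcal F)+t\sqrt a/n$ therefore has probability at least $1/2$. This event belongs to $\mathcal F$, so Lemma~\ref{lem:tail} yields $\liminf\E p_D\ge\eta/2>0$.

The last assertion follows from $ca_j\le\hsic(X^j,X^j)\le a_j$.
\end{proof}

The term $\Gamma$ cannot be dropped. Let $X^1=X^2$ be Bernoulli with parameter $1/3$, both with the same fixed Gaussian kernel. Let $X^3$ be independent of them and uniform on $[0,1]$. Then $\Gamma=\Var\mu^1(X^1)>0$ and $\theta=a_3\hsic(X^1,X^2)$. For large $n$, choose the Gaussian bandwidth of $X^3$ so that $n\theta=\Gamma$. Assumption~\ref{as:two} holds and $n\theta/\sqrt a\to\infty$. Yet $\Delta/\sqrt a\to-\infty$, so the power tends to zero.

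\section{Which bandwidths can be used?}\label{sec:band}

Let $\mathcal X^j=\mathbb R^{s_j}$ and $s=\sum_js_j$. Take $k^j(x,y)=K_j(|x-y|/h_j)$, with all $K_j$ from one row of the table below. The spectral density at bandwidth $1$ is proportional to $\lambda_j(|t|)$. Lemma~\ref{lem:radial} applies to all three rows.

\begin{center}
\begin{tabular}{lll}
\toprule
Kernel & $\lambda_j(r)$ & Upper condition\\
\midrule
Gaussian, $e^{-r^2/2}$ & $e^{-r^2/2}$ & $h_n=o(\sqrt{\log n})$\\
Cauchy, $(1+r^2)^{-(s_j+1)/2}$ & $e^{-r}$ & $h_n=o(\log n)$\\
Mat\'ern of order $\beta$ (Laplace: $\beta=1/2$) & $(1+r^2)^{-\beta-s_j/2}$ & $h_n=O(n^{1/(2\beta d)})$\\
\bottomrule
\end{tabular}
\end{center}

If $\chi$ is the Fourier transform of $P-P_0$, then
\begin{equation}\label{eq:fourier}
\theta=C\int|\chi(t)|^2\prod_jh_j^{s_j}\lambda_j(h_j|t^j|)\,dt .
\end{equation}
Put $\omega_R(h)=\prod_jh_j^{s_j}\lambda_j(Rh_j)$. For dependent $P$, the function $\chi$ is continuous and not identically zero, and each $\lambda_j$ is decreasing. So there are $R,c>0$, depending on $P$, with
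\begin{equation}\label{eq:lower}
\theta\ge c\,\omega_R(h)\qquad\text{for all }h\in(0,\infty)^d .
\end{equation}

\subsection{All alternatives}

\begin{theorem}[Exact range of bandwidths]\label{thm:window}
Let $h_1=\dots=h_d=h_n$. The permutation test is consistent against every dependent law if and only if $nh_n^s\to\infty$ and the upper condition in the table holds.
\end{theorem}

\begin{proof}
Given $R>0$, take real Schwartz functions $g_j$ with $\|g_j\|_1=1$ whose Fourier transforms vanish on $\{|t|\le R\}$. In particular $\int g_j=0$. Then $\prod_j|g_j(x^j)|+\prod_jg_j(x^j)$ is the density of a dependent law with marginal densities $|g_j|$. By \eqref{eq:fourier}, this law has $\theta\le C\omega_R(h)$ for all $h$. Together with \eqref{eq:lower}, this shows that (c) of Theorem~\ref{thm:all} is equivalent to the same condition on $n\omega_R(h_n)$, for every $R>0$.

Along a subsequence with $h_n$ bounded, all coordinates separate and $\omega_R(h_n)$ is of order $h_n^s$. The condition there is $nh_n^s\to\infty$, and the upper condition is automatic.

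Along a subsequence with $h_n\to\infty$, all coordinates collapse and $nh_n^s\to\infty$ is automatic. The condition there is $\liminf n\omega_R(h_n)>0$ for every $R$. In the three rows, $\omega_R(h)$ is of order $h^se^{-dR^2h^2/2}$, $h^se^{-dRh}$ and $h^{-2\beta d}$. This gives the three upper conditions. Every subsequence has a further subsequence of one of these two kinds.
\end{proof}

For unequal bandwidths the same proof gives the exact condition. For every $R$, the sequence $n\omega_R(h)$ must have a positive lower limit, and it must diverge along subsequences on which two of the bandwidths are bounded.

\subsection{Alternatives with marginal densities}

The counterexamples of Section~\ref{sec:all} have atoms. If the marginals are more regular, smaller bandwidths can be used. The joint law may still be singular.

\begin{theorem}[Marginal densities in $L^q$]\label{thm:lq}
Let $d=2$, $1\le q\le2$ and $h_1=h_2=h_n\to0$, with $n^2h_n^s\to\infty$. The permutation test is consistent against every dependent law whose marginals have densities in $L^q$ if and only if $\liminf n^qh_n^s>0$. In particular, this is always so for $q=2$.
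\end{theorem}

\begin{proof}
Write $h=h_n$. For any such law $a_j\to0$, and the Fourier formula for $a_j$ gives $a_j\ge ch^{s_j}$. By Lemma~\ref{lem:radial}, Assumption~\ref{as:two} holds. Consistency is therefore equivalent to $n\theta/\sqrt a\to\infty$.

By Young's convolution inequality, the embedding of a function $f$ on $\mathbb R^{s_j}$ has norm at most $C\|f\|_qh^{s_j(1-1/q)}$. For $q=2$, this and \eqref{eq:lower} give $n\theta/\sqrt a\ge cnh^{s/2}\to\infty$. For $q<2$, split each marginal density into a part in $L^2$ and a part of arbitrarily small $L^q$ norm. This gives $\sqrt a=o(h^{s(1-1/q)})$. As $\theta\ge ch^s$, the condition $\liminf nh^{s/q}>0$ is sufficient.

If the condition fails, choose $n_1<n_2<\cdots$ such that $\ell_m=h_{n_m}$ satisfies $n_m\ell_m^{s/q}\le4^{-m}$. Let $M^j$ spread mass $2^{-m}\ell_m^{s_j(1-1/q)}$ uniformly over $[0,\ell_m]^{s_j}$ for each $m$, and any remaining mass uniformly over the unit cube. The $m$th part has $L^q$ norm $2^{-m}$, so $M^j$ has a density in $L^q$. Form $Q$ by \eqref{eq:mask} from a dependent law with a bounded density of compact support. Then $\theta_n(Q)\le Ch_n^s$, by \eqref{eq:fourier} and Plancherel's theorem. At $n=n_m$ we have $\sqrt a\ge c4^{-m}\ell_m^{s(1-1/q)}$. So $n\theta/\sqrt a$ is bounded along $n_m$, and the test is not consistent against $Q$.
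\end{proof}

\subsection{Bandwidths chosen from the data}\label{sec:data}

We now indicate the dependence on $h\in(0,\infty)^d$ by a subscript. Let $\hat h$ be any measurable rule for choosing $h$, and run the permutation test with the statistic $D\mapsto T_{\hat h(D)}(D)$. The following result uses standard tools. We include it because it covers the test as it is run in practice.

\begin{theorem}[Data-driven bandwidths]\label{thm:data}
This test is consistent against a dependent $P$ whenever $n\omega_R(\hat h(D))\to\infty$ in probability for every $R>0$.
\end{theorem}

\begin{proof}
We use the entropy bound for Rademacher chaos \cite[Section 5.1]{pena}. If a family of $m\times m$ matrices $G$ with entries in $[0,1]$ has covering numbers $N(\delta)$ in the root mean square distance, then
\[
\E\sup_G\Big|\sum_{i\ne i'}\epsilon_i\epsilon_{i'}G_{ii'}\Big|\le Cm\Big(1+\int_0^1\log N(\delta)\,d\delta\Big).
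\]
The Gram matrix of $k_h^j$ increases entrywise with $h_j$. The squared distance between two such matrices is thus at most the difference of their mean entries. So the Gram matrices of $k_h$ have $N(\delta)\le(1+d^2/\delta^2)^d$. By symmetrisation, any i.i.d.\ sample $Y_1,\dots,Y_m$ satisfies
\[
\E\sup_h\Big\|\sum_{i\le m}\big(\phi_h(Y_i)-\E\phi_h(Y_i)\big)\Big\|\le C\sqrt m,
\]
and the same holds for each $\phi_h^j$. Replacing one tensor factor at a time gives $\sup_h|\sqrt{T_h(D)}-\sqrt{\theta_h}|=O_P(n^{-1/2})$.

Given $\psi$, greedy colouring splits the rows with distinct indices into at most $d^2$ classes, each i.i.d.\ with law $P_0$. Only $O_P(1)$ rows remain. Hence $\sup_hT_h(\psi D)=O_P(1/n)$. By \eqref{eq:lower}, $n\theta_{\hat h(D)}\to\infty$ in probability, and consistency follows.
\end{proof}

For Gaussian and Cauchy kernels, the whole range of Theorem~\ref{thm:window} thus remains available to data-driven rules. The theorem also covers the median of the nonzero pairwise distances in each coordinate, taken to be $1$ if there are none. By the law of large numbers for $U$-statistics, this median is bounded away from $0$ and $\infty$ in probability under every law.

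\section{Conclusion}

We have replaced the fixed kernels of \cite{rindt} by sequences of kernels and found exactly when the dHSIC permutation test remains consistent against all alternatives. For common kernels this gives a range of bandwidths that is sharp at both ends. We have also found a necessary and sufficient condition for a single sequence of alternatives to be detected. That second result does not cover bandwidths so large that $a_j\to1$, or so small that $n^2a$ stays bounded. For $d\ge3$ it also leaves open the cases $na_j\to0$ and $n\theta\sim2\Gamma$. Theorems~\ref{thm:all} and~\ref{thm:window} have none of these exceptions.

\end{document}
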